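\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\poly}{\operatorname{poly}}

\title{The Optimal Width of Depth-Two Sorting Transformers,\\ With and Without Tempered Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting is a standard test of whether a transformer can handle inputs longer than those it was trained on. Awasthi and Gupta constructed a depth-two transformer that sorts lists over $q$ symbols. It has embedding dimension $O(q)$ and uses a \emph{tempered softmax}, which multiplies attention scores by the logarithm of the input length.

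We determine the dimension that depth-two sorting requires. With tempered softmax, dimension $12$ and four hidden neurons suffice for every alphabet, and one set of weights works at every length. With standard softmax, dimension $O(\sqrt q)$ suffices, again at every length. We prove a matching $\Omega(\sqrt q)$ lower bound for standard softmax. It holds for any number of heads, any hidden dimension and arbitrary real weights, provided the output margin is at least a fixed inverse power of the length.
\end{abstract}

\section{Introduction}

Transformers that solve an algorithmic task on short inputs often fail on longer ones. Training can repair this failure only if some single choice of weights solves the task at all lengths. It is therefore useful to know how large a model must be for such weights to exist, and how the answer depends on the architecture.

\citet{AG} studied length generalization for sorting lists, with repetitions, over an alphabet of size $q$. Their main theorem gives a depth-two decoder-only transformer with two heads and no positional encoding. Its embedding and hidden dimensions are $O(q)$, and with $b$-bit weights it sorts lists of length up to $2^{\Omega(b)}$. The construction gives every symbol its own orthogonal directions, and it multiplies attention scores by $\Theta(\ln n)$ on inputs of length $n$. They found that this tempering also helps trained models. This leaves two questions. Must the dimension grow with the alphabet? And does tempering provably help?

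We answer both at depth two. The least sufficient embedding dimension is $\Theta(1)$ with tempering and $\Theta(\sqrt q)$ without it. In particular, one can remove tempering from their theorem and reduce the dimension at the same time.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & Softmax & Embedding dim. & Hidden dim. & Lengths\\
\hline
\citet{AG} & tempered & $O(q)$ & $O(q)$ & $\le 2^{\Omega(b)}$\\
Theorem~\ref{thm:tempered} & tempered & $12$ & $4$ & all\\
Theorem~\ref{thm:standard} & standard & $O(\sqrt q)$ & $O(q)$ & all\\
Theorem~\ref{thm:lower} (margin $n^{-O(1)}$) & standard & $\Omega(\sqrt q)$ needed & any & all\\
\hline
\end{tabular}
\end{center}

The difficulty with standard softmax is that fixed weights give bounded scores, so a head cannot ignore any token. Our construction arranges the alphabet in a $\sqrt q\times\sqrt q$ grid. The first block finds the two rows that can contain the next symbol. The second block recovers the counts in those rows by comparing heads whose attention is almost uniform. For the lower bound, we expand the network's state in powers of $1/n$ and show that each block can multiply the number of distinguishable minima by only $O(d)$, where $d$ is the embedding dimension.

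\section{Related Work}

The closest result is that of \citet{AG}, and we know of no earlier construction for their setting with dimension $o(q)$. Our tempered network keeps their algorithm. It marks output tokens by attending to the delimiter, counts the remaining copies of a symbol with signed values, and moves to the successor when none remain. Sorting programs also appear in RASP and its variants \citep{Weiss,Zhou}, and \citet{Huang} study length generalization for sorting distinct symbols. \citet{YC} compile counting logic into softmax transformers that work at all lengths, spending separate coordinates on each count. \citet{Gatmiry} observe that in trained two-layer sorters the first layer can narrow the range searched by the second. Our grid construction divides the work in a similar way.

\citet{Hahn} and \citet{Velickovic} show that bounded attention scores lose their ability to single out a token as the input grows. \citet{CC} proposed logarithmic scaling as a remedy. These results limit the sharpness of attention, but they do not rule out correct greedy decoding with a shrinking margin, which is the regime we study.

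\citet{Yehudai} relate embedding dimension to vocabulary size for counting. Their lower bounds concern one layer or depend on the size of the weights. \citet{HX} compute the minimum of a list of given length in dimension $O(\log q)$, and prove a dimension--precision lower bound for one head that must support both minimum and maximum. Our lower bound covers two full blocks and does not restrict the weights.

We use several known devices. These are the quadratic score for testing equality (see \citealp{Yang}), attention to a distinguished token to obtain reciprocals \citep{Weiss}, sums of heads with different denominators to obtain rational functions (see \citealp{HX}), and linearization of the softmax at small scores \citep{Giannou}.

\section{Sorting}

\noindent\textbf{The task.} Let $\Sigma=\{1,\dots,q\}$ with $q\ge2$, and let $\bot$ be a delimiter. A \emph{valid context} consists of an input $\sigma_0,\dots,\sigma_{n-1}\in\Sigma$ with $n\ge2$, then $\bot$, then the first $k$ entries of the sorted input, where $0\le k<n$. Its length is $T=n+1+k\le2n$. The network must predict the next sorted entry.

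\medskip\noindent\textbf{The architecture.} Each symbol has an embedding in $\RR^d$, and there is no positional encoding or start token. A block first adds the outputs of $H$ causal attention heads to the state $\mathbf x_i$ at each position $i$. A head with matrices $Q,K,V\in\RR^{(d/H)\times d}$ and $O\in\RR^{d\times(d/H)}$ outputs
\[
O\,\frac{\sum_{j\le i}e^{\tau\langle Q\mathbf x_i,K\mathbf x_j\rangle}V\mathbf x_j}{\sum_{j\le i}e^{\tau\langle Q\mathbf x_i,K\mathbf x_j\rangle}} .
\]
The block then applies the MLP $\mathbf x\mapsto\mathbf x+W_2[W_1\mathbf x+b_1]_++b_2$ at each position, where $[\,\cdot\,]_+$ is the ReLU. The number of ReLUs is the \emph{hidden dimension}. An affine decoder maps the final state of the last position to one logit for each symbol of $\Sigma$. Like the main construction of \citet{AG}, ours use no layer normalization.\footnote{In their convention each head reads and writes its own group of coordinates. This is a special case of ours, so the lower bounds cover it. For a bounded number of heads the constructions transfer at a constant-factor cost: give each head a copy of the state and a scratch area, and let the MLP merge the scratch areas using $x=[x]_+-[-x]_+$.}

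\emph{Standard softmax} means $\tau=1$. \emph{Tempered softmax} means $\tau=\ln n$, since any constant factor can be absorbed into $Q$. Our tempered constructions also work with $\tau=\ln(i+1)$ at position $i$, which requires no knowledge of $n$.

\medskip\noindent\textbf{The margin.} The \emph{margin} on a valid context is the logit of the correct symbol minus the largest other logit. A network \emph{sorts every length} if its margin is always positive. It has \emph{margin exponent} $\kappa\in\mathbb N$ if the margin is always at least $cn^{-\kappa}$, where $c>0$ may depend on the network and hence on $q$. This is the natural requirement when logits are computed to $O(\log n)$ bits of accuracy.

\section{Theoretical Analysis}

Our first theorem makes the width independent of the alphabet. It retains counterparts of the three mechanisms that \citet{AG} identified in trained models.

\begin{theorem}\label{thm:tempered}
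For every $q$ there is a depth-two transformer with tempered softmax, two heads, embedding dimension $12$ and hidden dimension $4$ that sorts every length with margin at least $1/(10n^3)$. Its weights are floating-point numbers of $O(\log q)$ bits, and floating-point arithmetic with $O(\log(nq))$ bits gives the same predictions.

The decoder reads two coordinates and decodes positive multiples of $v_a=(1,a)$ as $a$. Up to errors of $n^{-3}/200$:
\begin{enumerate}
\item (Copy.) Every position keeps its own symbol in a dedicated coordinate.
\item (Min.) After the first attention layer, the decoded coordinates at $\bot$ hold $v_b$, where $b$ is the least input symbol.
\item (Identity+Successor.) After the second attention layer, the decoded coordinates at an output symbol $a$ hold a nonnegative combination of $v_a$ and $v_b$. Here $b$ is the next larger input symbol, or $a$ if there is none.
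\end{enumerate}
\end{theorem}

Two embedding coordinates in this network are exponentially large in $q$, although they have short floating-point descriptions. There are two ways to avoid them.

\begin{proposition}\label{prop:variants}
Depth-two transformers with tempered softmax and integer weights of magnitude $\poly(q)$ can sort every length with either
\begin{enumerate}
\item[(a)] one head, embedding dimension $7$ and hidden dimension $1$, in exact arithmetic; or
\item[(b)] number of heads, embedding dimension and hidden dimension all $O(\log q/\log\log q)$, in fixed-point arithmetic with $O(\log(nq))$ bits.
\end{enumerate}
\end{proposition}

The next theorem removes tempering.

\begin{theorem}\label{thm:standard}
For every $q$ there is a depth-two transformer with standard softmax, $11$ heads, embedding dimension $O(\sqrt q)$ and hidden dimension $O(q)$ that sorts every length with margin $\Omega(1/(qn^6))$. Rounding its weights and arithmetic to $O(\log(nq))$ fixed-point bits preserves its predictions on inputs of length at most $n$.
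\end{theorem}

This dimension is optimal, and the obstruction already appears at the first output token.

\begin{theorem}\label{thm:lower}
Suppose a transformer with standard softmax and embedding dimension $d$ predicts the minimum of the input at $\bot$, at every length, with margin exponent $\kappa$. Its weights, number of heads and hidden dimension are arbitrary.
\begin{enumerate}
\item[(a)] If it has depth two, then $q\le(2d+1)\big((\kappa+1)d+1\big)$.
\item[(b)] If its MLPs are replaced by real-analytic maps $\RR^d\to\RR^d$, then $q\le(\kappa+1)d+1$ at every depth.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\kappa\ge6$. The least embedding dimension of a depth-two transformer that sorts every length with margin exponent $\kappa$ is $\Theta(1)$ with tempered softmax and $\Theta(\sqrt q)$ with standard softmax.
\end{corollary}

The proofs are in Appendices~\ref{app:tempered}--\ref{app:lower}. As \citet{Gatmiry} remark, one layer without positional encodings cannot sort lists with repetitions. For example, the valid contexts $1,1,2,\bot,1,1$ and $1,1,1,2,\bot,1$ have the same multiset of symbols and the same last symbol, but different continuations. So depth two is necessary whenever $\tau$ is constant or depends only on the position.

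\medskip\noindent\textbf{Algorithmic Implications.} Tempering is not needed for a length-independent solution to exist, but it is needed for a depth-two solution of constant width and fixed margin exponent. The activation also matters. Part~(b) of Theorem~\ref{thm:lower} covers GELU networks, with or without layer normalization that has a positive stabilizing constant. With standard softmax and fixed $\kappa$, these need dimension $\Omega(q)$ however deep they are.

The lower bounds rely on one network serving all lengths. If only lengths up to $N$ matter, we can absorb $\tau=\lceil\ln N\rceil$ into the queries of Theorem~\ref{thm:tempered}. This gives a standard-softmax network of dimension $12$ whose weights have $O(\log q+\log\log N)$ bits. So once $b$ exceeds a constant multiple of $\log q$, weights of $b$ bits suffice for lengths up to $2^{2^{\Omega(b)}}$.

\section{Discussion and Limitations}

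We have determined the embedding dimension of depth-two sorting up to constant factors, with and without tempering. The results concern the existence of weights, and do not show that training finds them. The network of Theorem~\ref{thm:standard} depends on small differences between heads, which may be hard to learn. We have not adapted the constructions to layer normalization.

The lower bounds use the margin assumption and the absence of positional encodings and start tokens. We do not know whether they survive without these. It also remains to determine the optimal dimension for deeper ReLU networks, and whether the hidden dimension in Theorem~\ref{thm:standard} can be made $o(q)$.

\appendix

\section{Formal Construction with Tempered Softmax [Proof of Theorem~\ref{thm:tempered}]}\label{app:tempered}

\subsection{Notation}

Identify $\bot$ with $0$. We assume only that $M\le e^\tau\le2M$ at every position $i\ge n$, for some $M\ge n$. Taking $M=n$ covers both forms of tempering, and taking $M=e^{\lceil\ln N\rceil}$ covers the version for bounded lengths.

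Let $\lambda=4+\lceil C_0\log_2q\rceil$ for a large absolute constant $C_0$, and put
\[
\eta=2M^{1-\lambda}\le2M^{-3}q^{-C_0}.
\]
At a position $i\ge n$, the tokens whose scores are at least $\lambda$ below the maximum receive total attention at most $\eta$. The constants in the error terms below are absolute and independent of $C_0$. In a score, $a$ denotes the symbol at the query, and all other variables refer to the key.

\subsection{The Encoding Function}

A symbol $x\in\{0,\dots,q\}$ is embedded with the six coordinates
\[
1,\qquad\delta=\mathbf 1[x=0],\qquad x,\qquad x^2,\qquad4^{q-x},\qquad x\,4^{q-x},
\]
which never change. Five more coordinates $\phi,g,s,W,Y$ start at zero, and a twelfth is unused. Each score below is a bilinear form of rank at most three in the first six coordinates.

\subsection{Block \#1}

\subsubsection{Block \#1: Self-Attention Layer}

Head~\#1 has score $\lambda\delta$ and value $\delta$, and writes to $\phi$. Thus $\phi=0$ at input positions, and $1-\eta\le\phi\le1$ from $\bot$ onward.

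Head~\#2 has score $\lambda(x-a)4^{q-x}$ and value $(1,x)$, and writes to $(W,Y)$. The integer $(x-a)4^{q-x}$ is negative for $x<a$, zero for $x=a$, and positive for $x>a$. It is strictly decreasing for $x>a$, because the ratio of consecutive values is $(x+1-a)/(4(x-a))\le1/2$. At a position $i\ge n$ its maximizer over the context is therefore the least input symbol above $a$, or $a$ if there is none. Call this symbol $b(a)$. Then $(W,Y)=v_{b(a)}+O(q\eta)$. At every position we have $W=1$ and $0\le Y\le q$.

\subsubsection{Block \#1: MLP Layer}

Two neurons set
\[
g=[x-q(1-\phi)]_+,\qquad s=[Y-q(1-\phi)-q\delta]_+ .
\]
The other two subtract $[1-\delta]_+$ from $W$ and $[Y-q\delta]_+$ from $Y$. Up to errors $O(q\eta)$, the result is as follows.
\[
\begin{array}{l|cccc}
 &\phi&g&s&(W,Y)\\\hline
\text{input symbol }x&0&0&0&0\\
\bot&1&0&0&v_{b(0)}\\
\text{output symbol }x&1&x&b(x)&0
\end{array}
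\]

\subsection{Block \#2}

Both heads add to $(W,Y)$, and the MLP is the identity.

Head~\#1 has score $-\lambda(x-a)^2$ and value $4q\,(1-2\phi+\delta,\;x-2g)$. Up to $O(q^2\eta)$, this value is $4qv_x$ at an input symbol, $-4qv_x$ at an output symbol, and $0$ at $\bot$.

Head~\#2 has score $-\lambda(1-\delta)a^2+2\lambda ax-\lambda x^2+3\delta$, which equals $3$ at $\bot$ and $-\lambda(x-a)^2$ elsewhere. Its value is $(\phi-\delta,\,s)$. Up to $O(q\eta)$, this is $v_{b(x)}$ at an output symbol and $0$ elsewhere. The delimiter absorbs most of this head's attention, so the weight of the successor shrinks as the input grows.

At $\bot$ both heads return $O(q^2\eta)$, so $(W,Y)=v_{b(0)}+O(q^2\eta)$. Now consider the $j$th output copy of a symbol $a$ that occurs $n_a$ times in the input. There
\begin{equation}\label{eq:state}
(W,Y)=4q\Delta\,v_a+\omega\,v_{b(a)}+O(q^2\eta),\qquad
\Delta=\frac{n_a-j}{n_a+j},\qquad\omega=\frac{j}{e^{3\tau}+n_a+j}.
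\end{equation}
We have $1/(9M^3)\le\omega\le1/M^2$, and either $\Delta=0$ or $\Delta\ge1/(2M)$.

\subsection{The Decoding Layer}

\begin{proof}[Proof of Theorem~\ref{thm:tempered}]
Give $c\in\Sigma$ the logit $2cY-c^2W$. For $W>0$ this equals $W(\mu^2-(c-\mu)^2)$, where $\mu=Y/W$. We first omit the error terms.
\begin{enumerate}
\item At $\bot$, $\mu$ is the minimum of the input and the margin is $1$.
\item If $j=n_a$, the next symbol is $b(a)$. Here $\mu=b(a)$, and the margin is $\omega\ge1/(9M^3)$.
\item If $j<n_a$, the next symbol is $a$. Here $|\mu-a|\le q\omega/(4q\Delta)\le1/(2M)\le1/4$, so the margin is at least $W/2\ge q/M$.
\end{enumerate}
The error terms change each logit by $O(q^4\eta)$. For large $C_0$, all errors are at most $M^{-3}/200$, so the margin is at least $1/(10M^3)$. The three listed properties follow from the encoding, Head~\#2 of the first block, and \eqref{eq:state}.

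Every weight is an integer of $O(\log q)$ bits times a power $4^k$ with $0\le k\le q$. For the claim about arithmetic, take $M=n$, use $p$-bit mantissas and exponents, and subtract the largest score before exponentiating. The two large coordinates enter only the scores $\lambda x4^{q-x}-\lambda a4^{q-x}$, which are computed exactly once $p$ exceeds a constant multiple of $\log q$. After the subtraction, the maximizers have score $0$ and the other tokens have score at most $-\lambda$, so this head stays concentrated. All other quantities have magnitude at most $\poly(nq)$, and all softmax denominators are at least $1$. Rounding and underflow thus add an error of $\poly(nq)2^{-p}$, and $p=O(\log(nq))$ suffices.
\end{proof}

\subsection{Small Integer Weights}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) Keep the coordinates $1,\delta,x,\phi,g,W,Y$ and the decoder. In the first block keep only the neuron for $g$ and Head~\#1, with its score raised to $(2q+1)\lambda\delta$. In the second block use one head, with score $-\lambda x$ and value $(1-2\phi+\delta,\;x-2g)$.

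Put $\zeta=e^{-\tau\lambda}\in[M^{-2\lambda},M^{-\lambda}]$. The error in $\phi$ is now at most $\eta\zeta^q$. Let $r_x$ be the number of copies of $x$ still to be output, and let $c$ be the least symbol with $r_c>0$. The numerator of the second head is
\[
\sum_xr_x\zeta^xv_x+O(Mq\eta\zeta^q)=\zeta^c\big(r_cv_c+O(Mq\eta)\big).
\]
For large $C_0$, this decodes to $c$.

(b) Let $m=\lceil\log_2(2q)\rceil$. Write each $x\in\{0,\dots,q\}$ in base $m$, with digits $x_0,\dots,x_{k-1}$ starting from the least significant. Then $k=O(\log q/\log\log q)$. Let $P_i(x)=\lfloor x/m^{i+1}\rfloor$. Replace Head~\#2 of the first block by $k$ heads. The $i$th writes the value $x$ to a fresh coordinate, and its score is $\lambda$ times
\[
-4q^2m4^m\big(P_i(x)-P_i(a)\big)^2+2q^2(x_i-a_i)4^{m-x_i}-(x-a)^2 .
\]
These scores need $O(k)$ integer features of magnitude $\poly(q)$, which replace the two large coordinates.

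Call $x$ a \emph{candidate} for head $i$ if $P_i(x)=P_i(a)$ and $x_i>a_i$. The score is positive and strictly decreasing on candidates, zero at $x=a$, and negative elsewhere. So from $\bot$ onward the head returns $y_i+O(q\eta)$, where $y_i$ is the least candidate in the context, or $a$ if there is none. Every $x>a$ is a candidate for exactly one head, and lower heads have smaller candidates. Hence
\[
b(a)=[a]_++\sum_{i<k}\Big[y_i-a-q\sum_{l<i}(y_l-a)\Big]_+ .
\]
At every position, each of these $k+1$ ReLU arguments is at most $B=(k+1)q^2$. Subtract $B(1-\phi+\delta)$ from each argument to compute $s$. In a second set of neurons, subtract $B(1-\delta)$ to compute $Y$. Set $W=\delta$ and compute $g$ as before. This reproduces the table of the first block with errors $\poly(q)\eta$, which a larger $C_0$ absorbs. The rest of the proof is unchanged, and all numbers now have magnitude at most $\poly(nq)$.
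\end{proof}

\section{Formal Construction with Standard Softmax [Proof of Theorem~\ref{thm:standard}]}\label{app:standard}

\subsection{Notation}

Let $m=\lceil\sqrt q\rceil$. Identify $\Sigma$ with the first $q$ pairs $(i,j)\in\{1,\dots,m\}^2$ in lexicographic order, and call $i$ the row and $j$ the column. The delimiter has row $0$ and no column.

Fix a valid context of length $T$, and put $t=T-1$ and $\nu=1/(n+1)$. Then $1/2\le t\nu\le2$. Let $c_{ij}$ count the copies of $(i,j)$ in the whole context, and let $R_i=\sum_jc_{ij}$ and $C_j=\sum_ic_{ij}$. Let $r$ be the row of the last token, and let $r'$ be the least row above $r$ that occurs in the context. Counts and unit vectors indexed by row $0$, or by an $r'$ that does not exist, are zero. Define
\[
g=\sum_{i>r}R_i,\qquad A=2n-t-g .
\]
There are $2n-t$ entries still to be output. None lies in a row below $r$, and $g$ of them lie in rows above $r$. So $A\in\{0,\dots,n\}$ is the number that lie in row $r$.

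Let $\theta=1/(C_0m)$ for a large absolute constant $C_0$. We use the scales
\[
\alpha_0=\frac{\theta t}{(T+1)(T+2)},\qquad
\beta=\frac{\theta}{(T+3)(T+4)},\qquad
\xi=\frac{\theta^2}{(T+1)\cdots(T+4)},\qquad
U=\frac{\xi t\nu}{T^2}.
\]
Writing $\alpha=\alpha_0\nu$, we have
\begin{equation}\label{eq:scales}
\alpha\beta=UT^2,\qquad\alpha+\beta\le3\theta/T^2,\qquad\xi\le2UT^2,\qquad(UT^2)^2\le2\theta^2U .
\end{equation}
The second block will represent integers as multiples of the unit $U$. The constants in all error terms are absolute and independent of $C_0$.

\subsection{The Encoding Function}

The embedding consists of the constant $1$, the indicator $\delta$ of $\bot$, the row indicators $e_1,\dots,e_m$, and the column indicators $f_1,\dots,f_m$. We also write $e_0=\delta$. Every head and MLP writes to fresh coordinates.

\subsection{Block \#1}

\subsubsection{Block \#1: Self-Attention Layer}

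For $w=1,\dots,5$, use a head with score $\delta\ln w$ and value $(e_1,\dots,e_m,\delta/w)$. The other heads are zero. At the last position, head $w$ returns
\[
\frac{(R_1,\dots,R_m,1)}{T+w-1}.
\]
Let $\psi(T)=P(T)/\big(T(T+1)\cdots(T+4)\big)$ for a polynomial $P$ of degree at most four. By partial fractions, $\psi(T)$ and each $\psi(T)R_i$ are fixed linear functions of these outputs. This applies when $\psi$ is any of
\[
1/T,\qquad\alpha_0,\qquad\beta,\qquad\xi,\qquad\xi(t+2),\qquad2\xi t/T .
\]

\subsubsection{Block \#1: MLP Layer}

Let $z$ be a linear function of the state with $0\le z\le1/T$. Each $R_l/T$ is either zero or at least $z$. Hence, for $i\ge0$ and $i'>i$,
\begin{align*}
z\,\mathbf 1[r=i]&=[z-(1-e_i)]_+,\\
z\,\mathbf 1[r=i,\ r'=i']&=\Big[z-(1-e_i)-\sum_{i<l<i'}\frac{R_l}T\Big]_+-\Big[z-(1-e_i)-\sum_{i<l\le i'}\frac{R_l}T\Big]_+ .
\end{align*}
By summing such expressions, $O(m^2)$ neurons compute the following exactly:
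\begin{enumerate}
\item for each $i\in\{r,r'\}$, the vector $\beta\mathbf u_i$, where $\mathbf u_i$ is the $i$th unit vector of $\RR^m$;
\item for each $i\in\{r,r'\}$, the number $2\xi tR_i/T$;
\item the number $\xi g$.
\end{enumerate}
The quantities gated here are $\beta$, $2\xi tR_i/T$ and $\xi\sum_{l>i}R_l$, and all lie in $[0,1/T]$.

One more neuron computes $[z-(1-\delta)]_+$, where $z$ is the last output of head $w=1$. The result is $\nu$ at $\bot$ and zero at every other position, so we denote it by $\delta\nu$. The keys and values of the second block use only $\delta\nu$ and the embedding. Nothing else computed at earlier positions matters.

\subsection{Block \#2}

\subsubsection{Block \#2: Self-Attention Layer}

\begin{lemma}\label{lem:counts}
There are eleven heads whose outputs have fixed linear combinations equal to
\[
\widehat U=U(1+O(\theta)),\qquad\widehat A=U(A+O(\theta)),\qquad\widehat c_{ij}=U(c_{ij}+O(\theta))
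\]
for $i\in\{r,r'\}$ and $1\le j\le m$.
\end{lemma}

\begin{proof}
Fix $i\in\{r,r'\}$. Consider a head with value $(f_1,\dots,f_m)$ that gives score $x$ to $\bot$, score $y$ to the symbols of $\Sigma$ in row $i$, and score $0$ to the rest. Its $j$th output is
\[
F(x,y)=\frac{C_j+(e^y-1)c_{ij}}{T+(e^x-1)+(e^y-1)R_i}.
\]
This is the mean of an indicator under the attention distribution. Differentiating such a mean $\mathbb E[Z]$ in $x$ or $y$ gives $\mathbb E[ZX]-\mathbb E[Z]\mathbb E[X]$ for an indicator $X$. So all derivatives of $F$ of order at most three are bounded by an absolute constant. Direct calculation gives
\[
\partial_xF(0,0)=-\frac{C_j}{T^2},\qquad\partial_x\partial_yF(0,0)=-\frac{c_{ij}}{T^2}+\frac{2R_iC_j}{T^3}.
\]
Integrating $\partial_x\partial_yF$ over $[0,\alpha]\times[0,\beta]$ and using \eqref{eq:scales}, we get
\[
F(\alpha,\beta)-F(\alpha,0)-F(0,\beta)+F(0,0)=U\Big(-c_{ij}+\frac{2R_iC_j}T\Big)+O(\theta U).
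\]
To cancel the product $R_iC_j$, put $\alpha'=(2\xi tR_i/T)\,\nu=2UTR_i\le2UT^2$. By Taylor's theorem and \eqref{eq:scales},
\[
F(\alpha',0)-F(0,0)=-U\,\frac{2R_iC_j}T+O(\theta U).
\]
Adding the two identities shows that we can take
\[
\widehat c_{ij}=F(\alpha,0)+F(0,\beta)-F(\alpha,\beta)-F(\alpha',0).
\]
These four heads serve all columns $j$ at once. The scores $\alpha$ and $\alpha'$ come from the queries $\alpha_0$ and $2\xi tR_i/T$ with the key $\delta\nu$. The score $\beta$ comes from the query $\beta\mathbf u_i$ with the key $(e_1,\dots,e_m)$. The two rows use eight heads in all.

The other three heads have value $\delta$, and give a score $x$ to $\bot$ and $0$ to the rest. Such a head returns $G(x)=e^x/(t+e^x)=G(0)+xt/T^2+O(x^2)$. Since $\nu A\le1$ and $\xi^2=O(\theta U)$, we can take
\[
\widehat U=G(\xi\nu)-G(0),\qquad\widehat A=G(\xi\nu A)-G(0).
\]
The last score is available because
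\[
\xi\nu A=2\xi-\xi(t+2+g)\,\nu
\]
is the inner product of the query $\big(2\xi,\,-\xi(t+2)-\xi g\big)$ with the key $(\delta,\delta\nu)$ at $\bot$.
\end{proof}

\subsubsection{Block \#2: MLP Layer}

For $1\le j\le m$, define the integers
\[
S_j=A-\sum_{l>j}c_{rl},\qquad S_{m+j}=A+\sum_{l\le j}c_{r'l}.
\]
They satisfy $S_1\le\dots\le S_{2m}$ and $S_m=A$. Let $(i^*,j^*)$ be the correct next symbol.

Suppose $A\ge1$. Then $i^*=r$. No symbol above $(r,j^*)$ has been output, so $S_{j^*}$ is the number of copies of $(r,j^*)$ still to be output. Thus $1\le S_{j^*}\le c_{rj^*}$, and $S_j\le0$ for $j<j^*$. So the first positive term has index $j^*$.

Suppose $A=0$. Then $i^*=r'$, and $j^*$ is the first occupied column of that row. So the first positive term has index $m+j^*$.

Lemma~\ref{lem:counts} gives linear functions $\widehat S_\ell=U(S_\ell+O(m\theta))$ of the state. Choose $C_0$ so that $\widehat U$, $\widehat A$ and every $\widehat S_\ell$ have error at most $U/20$. Then
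\[
h_\ell:=\big[\widehat S_\ell-\widehat U/3\big]_+-\big[\widehat S_\ell-2\widehat U/3\big]_+=(\widehat U/3)\,\mathbf 1[S_\ell\ge1].
\]
Put $h_0=0$. The MLP writes the $2m$ coordinates
\begin{align*}
\mathrm{col}_j&=(h_j-h_{j-1})+(h_{m+j}-h_{m+j-1}),\\
\mathrm{row}_i&=\big[\widehat A-\widehat U/2-(1-e_i)\big]_++\big[\widehat U/2-\widehat A-\big(\beta-(\beta\mathbf u_{r'})_i\big)\big]_+ .
\end{align*}

\subsection{The Decoding Layer}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Give $(i,j)$ the logit $\mathrm{row}_i+\mathrm{col}_j$. We have shown that $\mathrm{col}_{j^*}=\widehat U/3\ge U/4$ and that the other column coordinates vanish.

If $A\ge1$, then $U/4\le\widehat A-\widehat U/2\le(n+1)U\le1$. The first term of $\mathrm{row}_i$ is then positive only for $i=r$, and the second term vanishes. If $A=0$, then $U/4\le\widehat U/2-\widehat A\le U\le\beta$. The first term then vanishes, and the second is positive only for $i=r'$. In both cases $\mathrm{row}_{i^*}\ge U/4$ and the other row coordinates vanish. The margin is therefore at least
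\[
U/4\ge\xi/(8T^2)=\Omega\big(1/(qn^6)\big).
\]

The network uses $O(m)$ coordinates and $O(m^2)$ hidden neurons, and each head has dimension $O(m)$. No weight depends on $n$. All weights and states have magnitude $\poly(q)$, and the depth is constant. Rounding to accuracy $2^{-p}$ therefore changes the logits by at most $\poly(nq)2^{-p}$, so $p=O(\log(nq))$ suffices.
\end{proof}

\section{The Lower Bounds [Proof of Theorem~\ref{thm:lower}]}\label{app:lower}

\subsection{Notation}

We use inputs made of long runs in decreasing order. Let $z=(z_1,\dots,z_{q-1})$ be a nonnegative rational vector, and set $z_q=1$. For $N$ such that $Nz$ is integral, let $w(z,N)$ consist of $Nz_q$ copies of $q$, then $Nz_{q-1}$ copies of $q-1$, and so on down to $1$, followed by $\bot$. We always fix $z$ and let $N\to\infty$ through such values. Implied constants may depend on $z$ and on the network.

For $a\in\Sigma$, and parameters $0<\epsilon<1$ and $D\ge1$, define
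\[
\cF_a=\{z\in\RR_{\ge0}^{q-1}:z_b=0\text{ for }b<a\},\qquad
\cU_a=\{z\in\cF_a:0<z_b<\epsilon z_{b+1}^D\text{ for }a\le b<q\}.
\]
The set $\cU_a$ is nonempty and relatively open in $\cF_a$. For rational $z\in\cU_a$, the least input symbol in $w(z,N)$ is $a$. The sets are \emph{nested} in the following sense: if $z\in\cU_{a+1}$, then raising $z_a$ from zero to any small enough positive value gives a point of $\cU_a$. We call a function analytic on a closed orthant if it extends analytically near every point of it.

\subsection{Expanding the State}

\begin{lemma}\label{lem:expand}
Consider a network of any depth with standard softmax. Suppose its position-wise maps are real analytic on $\RR^d$; they may depend on the symbol at the position. After any attention layer or position-wise map, the state of $\bot$ on $w(z,N)$ is
\[
\sum_{k=0}^{\kappa}J_k(z)N^{-k}+O(N^{-\kappa-1}),
\]
where the functions $J_k:\cF_1\to\RR^d$ are analytic.
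\end{lemma}

\begin{proof}
We use induction over the layers. We also prove that the $j$th copy of each symbol $b$ has such an expansion, uniformly in $1\le j\le Nz_b$. Its coefficients are analytic functions of $(z,s)\in\cF_1\times\RR_{\ge0}$, evaluated at $s=j/N$.

Embeddings are constant. An analytic position-wise map preserves the claim by Taylor's theorem, since for fixed $z$ the states stay in a compact set.

Now consider an attention head. The copies of $q$ see only copies of $q$, so they all have the same state, independent of $z$, $N$ and $j$. At any later position, divide the numerator and the denominator of the head by $N$. Each summand is an analytic function of two states, so we can expand it by Taylor's theorem. This leaves, up to $O(N^{-\kappa-1})$, finitely many sums
\[
\frac1N\sum_{j'=1}^{N\rho}\psi(z,s,j'/N)
\]
with $\psi$ analytic, each multiplied by a nonnegative power of $1/N$. Here $\rho=z_{b'}$ for an earlier run of a symbol $b'$, and $\rho=s$ for the current run. At $\bot$ there is no variable $s$, and there is one further term for $\bot$ itself, which already has the required form.

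Suppress $z$ and $s$. By the Euler--Maclaurin formula, the displayed sum equals
\[
\int_0^\rho\psi(y)\,dy+\sum_{l=1}^{\kappa}\frac{B_l}{l!\,N^l}\big(\psi^{(l-1)}(\rho)-\psi^{(l-1)}(0)\big)+O(N^{-\kappa-1}),
\]
where the $B_l$ are the Bernoulli numbers with $B_1=1/2$. The error is uniform for bounded $\rho$ and $s$, and the formula also holds for an empty run. The coefficients are analytic in $(z,s)$.

The leading coefficient of the denominator is a sum of integrals of exponentials. It is positive, because the run of $q$ contributes an integral over $[0,1]$. So the quotient has an expansion of the same form.
\end{proof}

\subsection{The Decoding Layer}

The next lemma limits how many minima can be read from one analytic expansion.

\begin{lemma}\label{lem:chain}
Let $J=(J_0,\dots,J_\kappa):\cF_1\to\RR^{(\kappa+1)d}$ be analytic, and let $\Gamma:\RR^d\to\RR^q$ be piecewise affine with finitely many polyhedral pieces. Let $I\subseteq\Sigma$ be an interval. Suppose that for every $a\in I$ and every rational $z\in\cU_a$, there are arbitrarily small $u>0$ for which $\Gamma\big(\sum_kJ_k(z)u^k\big)$ has its unique largest entry at $a$. Then $|I|\le(\kappa+1)d+1$.
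\end{lemma}

\begin{proof}
The location of the largest entry of $\Gamma$ is determined by the signs (positive, zero or negative) of finitely many affine functions on $\RR^d$. Evaluated at $\sum_kJ_ku^k$, each of these is a polynomial in $u$ whose coefficients are affine in $J$. For small $u>0$, its sign is that of its first nonzero coefficient, or zero if there is none. So there is a finite set $\mathcal L$ of affine functions on $\RR^{(\kappa+1)d}$ whose signs at $J(z)$ determine the prediction for all small $u$.

Let $E_a$ be the affine hull of $J(\cF_a)$, so that $E_{a+1}\subseteq E_a$. Suppose that $a,a+1\in I$ and $E_a=E_{a+1}$. By analyticity, there is a rational $z\in\cU_{a+1}$ with the following property: for each $\ell\in\mathcal L$, either $\ell(J(z))\ne0$, or $\ell\circ J$ vanishes on all of $\cF_{a+1}$.

Raise $z_a$ to a small positive rational value to obtain $z'\in\cU_a$. Functions of the first kind keep their signs, by continuity. Functions of the second kind vanish on $E_{a+1}=E_a$, and so vanish at $J(z')$. Thus $z$ and $z'$ give the same prediction, contrary to the hypothesis.

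Hence $\dim E_a$ is strictly decreasing on $I$. It takes values in $\{0,\dots,(\kappa+1)d\}$, which proves the bound.
\end{proof}

\subsection{Block \#1}

A ReLU block is not analytic. We show that on our inputs the first block agrees with one of only $O(d)$ analytic blocks, however many neurons it has.

\begin{lemma}\label{lem:freeze}
Fix a first block with standard softmax and a ReLU MLP. There are $\epsilon$ and $D$, and a partition of $\Sigma$ into at most $2d+1$ intervals, with the following property. For each interval $I$, the MLP can be replaced by affine maps, one for each symbol of $\Sigma\cup\{\bot\}$, without changing any state on $w(z,N)$ whenever $a\in I$, $z\in\cU_a$ is rational, and $N$ is large enough in terms of $z$.
\end{lemma}

\begin{proof}
We first express the signs of the ReLU arguments by polynomials. At the $j$th copy of $b<q$, each head returns a ratio of affine functions of $(j/N,z_{b+1},\dots,z_{q-1})$ with a positive denominator. So each ReLU argument has the sign of a polynomial in these variables. We regard it as a polynomial on $\cF_b$, with $j/N$ in place of $z_b$.

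At $\bot$, collect the contributions of the input positions to the numerators and denominators of all heads, and divide them by $N$. This gives an affine map $\Lambda(z)\in\RR^{d+H}$, where $H\le d$. The delimiter's own contribution is a constant vector divided by $N$. So each ReLU argument at $\bot$ has the sign of a finite sum
\begin{equation}\label{eq:bot}
\sum_kp_k(\Lambda(z))N^{-k}
\end{equation}
with polynomials $p_k$.

Let $D\ge1$ bound the total degrees of all these polynomials in $z$, including the $p_k\circ\Lambda$. We claim that for small $\epsilon$, each of them either vanishes on $\cF_a$ or has a constant nonzero sign on $\cU_a$. Restrict the polynomial to $\cF_a$, and order its monomials lexicographically by the exponents of $z_a,z_{a+1},\dots$. Suppose another monomial first differs from the least one at $z_b$. On $\cU_a$ we have $z_a<z_{a+1}<\dots<z_q=1$, so its ratio to the least monomial is at most $z_bz_{b+1}^{-D}<\epsilon$. For small $\epsilon$, the least monomial therefore determines the sign. There are finitely many polynomials and values of $a$, so one $\epsilon$ works for all.

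Let $z\in\cU_a$ and $a\le b<q$. For $1\le j\le Nz_b$, the point $(0,\dots,0,j/N,z_{b+1},\dots,z_{q-1})$ lies in $\cU_b$. So all copies of $b$ have one activation pattern, independent of $a$, $z$, $N$ and $j$. The same holds for $q$, whose state is constant.

At $\bot$, for large $N$, the sign of \eqref{eq:bot} is that of the first $p_k\circ\Lambda$ that does not vanish on $\cF_a$, or zero if all of them vanish. So the activation pattern $\pi_a$ at $\bot$ depends only on $a$.

Suppose that $\Lambda(\cF_a)$ and $\Lambda(\cF_{a+1})$ have the same affine hull. Both sets are convex, so both have nonempty interior in this hull. Hence $p_k\circ\Lambda$ vanishes on $\cF_a$ if and only if it vanishes on $\cF_{a+1}$. When it does not vanish, its signs on $\cU_a$ and $\cU_{a+1}$ agree, by nesting and continuity. Thus $\pi_a=\pi_{a+1}$.

As $a$ decreases, the affine hull of $\Lambda(\cF_a)$ grows at most $d+H\le2d$ times. So $\Sigma$ splits into at most $2d+1$ intervals on which $\pi_a$ is constant. On each interval, fixing the activation patterns gives the required affine maps.
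\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take an interval $I$ from Lemma~\ref{lem:freeze} and replace the first MLP as in that lemma. Apply Lemma~\ref{lem:expand} to the modified network, up to its second attention layer, to obtain $J$. Let $\Gamma$ be the second MLP followed by the decoder. This map is piecewise affine and Lipschitz.

Let $a\in I$, let $z\in\cU_a$ be rational, and let $N$ be large. The logits of the original network on $w(z,N)$ are
\[
\Gamma\Big(\sum_{k\le\kappa}J_k(z)N^{-k}\Big)+O(N^{-\kappa-1}).
\]
The input has length $\Theta(N)$, so these logits select $a$ with margin $\Omega(N^{-\kappa})$. Dropping the error term therefore does not change the prediction. Lemma~\ref{lem:chain} gives $|I|\le(\kappa+1)d+1$, and summing over the at most $2d+1$ intervals proves (a).

For (b), apply Lemma~\ref{lem:expand} directly to the final state of $\bot$. The same argument, with $\Gamma$ the decoder, $I=\Sigma$, and any $\epsilon$ and $D$, gives $q\le(\kappa+1)d+1$.
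\end{proof}

\end{document}
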